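# Frequentist coverage of Horseshoe fusion and other hierarchical shrinkage posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the credible intervals and bands of Bayesian fusion estimation are confidence sets. We first prove finite-sample bounds for Gaussian linear models whose prior is a mixture of log-concave laws symmetric about the truth. The bounds are the same for every design, dimension and mixing distribution. When the likelihood is raised to the power one half, equal-tailed credible intervals for linear functionals have at least their nominal coverage. For the ordinary posterior, an interval of credibility $1-\alpha$ misses with probability at most $(4/\pi)\arcsin\sqrt{\alpha/2}$, and the expected posterior variance dominates the mean squared error. For Gaussian mixtures at power one half, we also obtain simultaneous coverage in every norm. We then show that the coverage bounds hold asymptotically for Horseshoe fusion, with a half-Cauchy global scale and unknown noise variance, away from the unknown change points of a piecewise constant signal. They hold even though the oracle Bernstein–von Mises approximation fails. The interval guarantee extends to samples pooled over depth-first-search chains of a graph.

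## 1 Introduction

Hierarchical shrinkage priors are popular partly because one Markov chain delivers both an estimate and its error bars. The estimates are well understood, and the error bars much less so. The same data choose the amount of shrinkage and the center of the interval, and in a global-local model that choice involves as many scale parameters as there are unknowns. Selection on this scale could in principle destroy coverage.

Fusion estimation is a natural test case. We observe
$$y_i=\theta_{0,i}+\sigma_0\epsilon_i,\qquad \epsilon_i\stackrel{iid}{\sim}N(0,1),\quad 1\le i\le n, \tag{1}$$
where few of the differences $\eta_{0,j}=\theta_{0,j}-\theta_{0,j-1}$ are non-zero. Song and Cheng (2020) obtained contraction rates with $t$ priors on the differences. Banerjee (2021) did so for the Horseshoe prior of Carvalho, Polson and Scott (2010), and extended the method to graphs. That paper's theory uses a very small fixed global scale, while its algorithm uses a half-Cauchy hyperprior. It reports narrower credible bands than its competitors, but does not study their coverage. Faulkner and Minin (2018) and Kowal, Matteson and Ruppert (2019) assess related bands by simulation.

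Existing coverage theory does not reach this problem. For the Horseshoe on individual normal means, van der Pas, Szabó and van der Vaart (2017) prove coverage for Euclidean balls, and for most of the small and large coordinates, after enlarging the radii by a sufficient factor. Nominal coverage in sparse models is usually derived from consistent selection followed by a normal approximation (Castillo, Schmidt-Hieber and van der Vaart, 2015; Martin and Ning, 2020; Song and Liang, 2023). We show that this oracle approximation is false for fully Bayesian Horseshoe fusion.

The closest antecedent of our approach is one-dimensional. Casella and Berger (1987) showed that, for one normal observation and a symmetric unimodal prior, the smaller posterior sign probability is at least the corresponding one-sided $p$-value. For a single Gaussian prior, conservative coverage follows from comparing two covariances, as in Knapik, van der Vaart and van Zanten (2011). Neither argument handles a mixture whose weights depend on high-dimensional data. Banerjee, Castillo and Villers (2026) use Horseshoe sign probabilities for the different purpose of multiple testing.

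We show that the cost of learning the scales is bounded, however many there are. Suppose the prior is any mixture of log-concave laws symmetric about the truth, and raise the likelihood to the power $1/N$. Then posterior sign probabilities are more concentrated about $1/2$ than a $\mathrm{Beta}(N/2,N/2)$ variable. This is the arcsine law for $N=1$ and the uniform law for $N=2$. The Horseshoe is of course not symmetric about a non-zero signal. Our second step shows that, because of its polynomial tails, its posterior is close to the posterior of a prior that is.

For Horseshoe fusion, a 95% interval at power one half therefore has asymptotic coverage at least 95%. Under the ordinary posterior, a 99.7% interval has coverage at least 95%, and a 95% interval at least 79%. We do not prove nominal coverage for the ordinary posterior.

Sections 2 and 3 describe the model and its computation. Section 4 states the main results, Section 5 treats graphs, and Section 6 discusses open questions. All proofs are in the Appendix.

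We write $P_0,E_0$ for probability and expectation under the truth, $\|\cdot\|_2$ for the Euclidean norm, and $\#A$ for cardinality. The standard normal density is $\phi$, and $B_N$ is the $\mathrm{Beta}(N/2,N/2)$ distribution function. A log-concave law is one with a log-concave density on an affine subspace, point masses included. Constants $c,C>0$ may change from line to line.

## 2 Bayesian modeling and prior specification

With $\eta_j=\theta_j-\theta_{j-1}$, the Horseshoe fusion prior of Banerjee (2021) is
$$\begin{gathered}\theta_1\mid\sigma\sim N(0,\lambda_1^2\sigma^2),\qquad \eta_j\mid\lambda_j,\tau,\sigma\stackrel{ind}{\sim}N(0,\lambda_j^2\tau^2\sigma^2),\quad 2\le j\le n,\\ \lambda_2,\dots,\lambda_n,\tau\stackrel{iid}{\sim}C^+(0,1),\qquad \sigma^2\sim IG(a_\sigma,b_\sigma).\end{gathered} \tag{2}$$
Here $C^+$ and $IG$ denote the half-Cauchy and inverse gamma laws, and $\lambda_1$ is non-random.

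Let $\Pi_\beta(\cdot\mid y)$ be the posterior obtained by raising the likelihood to the power $\beta$ (Walker and Hjort, 2001; Bhattacharya, Pati and Yang, 2019). The ordinary posterior is $\Pi_1$. The equal-tailed interval of credibility $1-\alpha$ for a real functional $T$ is
$$I_{\beta,\alpha}(T)=\{t:\ \Pi_\beta(T\le t\mid y)\ge\alpha/2,\ \ \Pi_\beta(T\ge t\mid y)\ge\alpha/2\}.$$

## 3 Posterior computation

Define the tridiagonal matrix $\Omega$ by $\theta^T\Omega\theta=\theta_1^2/\lambda_1^2+\sum_{j\ge2}\eta_j^2/(\tau\lambda_j)^2$. The power $\beta$ enters only two full conditionals:
$$\theta\mid\cdots\sim N\big(\beta(\beta I+\Omega)^{-1}y,\ \sigma^2(\beta I+\Omega)^{-1}\big),$$
$$\sigma^2\mid\cdots\sim IG\Big(a_\sigma+\tfrac{(1+\beta)n}{2},\ b_\sigma+\tfrac12\big[\beta\|y-\theta\|_2^2+\theta^T\Omega\theta\big]\Big).$$
The scale updates are those of Banerjee (2021), and a sweep still costs $O(n)$. Given the scales and $\sigma$, passing from $\beta=1$ to $\beta=1/2$ multiplies standard deviations by at most $\sqrt2$.

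## 4 Theoretical results

### 4.1 Finite-sample coverage

We begin with the linear model $y=X\vartheta_0+\sigma_0\epsilon$, where $\epsilon\sim N(0,I_n)$, $\sigma_0$ is known, and $X$ is an arbitrary $n\times p$ matrix.

**Assumption 1.** The prior law of $\vartheta-\vartheta_0$ is a mixture $\int\Pi^\omega\,\nu(d\omega)$ of log-concave laws $\Pi^\omega$, each symmetric about the origin.

The mixing law $\nu$ is unrestricted. At $\vartheta_0=0$ the assumption covers all global-local priors, spike-and-slab priors with Gaussian or Laplace slabs, and centered Gaussian processes with arbitrary hyperpriors. Non-zero signals are treated in Corollary 4 and Theorem 8.

**Theorem 2.** *Suppose Assumption 1 holds and $\beta=1/N$ for a positive integer $N$. Let $T$ be linear, put $T_0=T(\vartheta_0)$, and set*
$$q=\Pi_\beta(T>T_0\mid y)+\tfrac12\Pi_\beta(T=T_0\mid y).$$

*(i) For $0<a<1/2$, we have $P_0\{\min(q,1-q)\le a\}\le 2B_N(a)$. In particular,*
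$$P_0\{T_0\notin I_{1/2,\alpha}(T)\}\le\alpha,\qquad P_0\{T_0\notin I_{1,\alpha}(T)\}\le\frac4\pi\arcsin\sqrt{\alpha/2}. \tag{3}$$

*(ii) If $T$ has posterior mean $\hat T$ and finite posterior variance, then*
$$E_0(\hat T-T_0)^2\le\beta\,E_0\mathrm{Var}_\beta(T\mid y).$$

The constant in (ii) is optimal, as one normal observation with a diffuse normal prior shows. The next result concerns simultaneous inference.

**Theorem 3.** *Suppose Assumption 1 holds with every $\Pi^\omega$ Gaussian, and let $\beta=1/2$. Write $N(\hat\vartheta_\omega,C_\omega)$ for the posterior given $\omega$.*

*(i) Draw $y\sim P_0$ and then $\omega\sim\Pi_{1/2}(\cdot\mid y)$. For every symmetric convex set $K$, which may depend on $\omega$,*
$$P(\hat\vartheta_\omega-\vartheta_0\in K\mid\omega)\ge N(0,C_\omega)(K).$$

*(ii) Fix any seminorm $\|\cdot\|$ and $0<\alpha\le1/4$. For any data-dependent center $\hat c$ and radius $\hat r$,*
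$$P_0\big\{\Pi_{1/2}(\|\vartheta-\hat c\|\le\hat r\mid y)\ge1-\alpha\ \text{ and }\ \|\vartheta_0-\hat c\|>2\hat r\big\}\le2\alpha.$$

By (i), one may take a single posterior draw of all the hyperparameters and treat it as fixed in advance. Every resulting symmetric convex credible set has at least its nominal coverage, with no enlargement. Part (ii) applies to the usual credible balls, including bands in a weighted supremum norm.

For the Horseshoe, the centering in Assumption 1 can be replaced by a consistency requirement.

**Corollary 4.** *Let $\vartheta_j\mid\lambda_j,\tau\sim N(0,\lambda_j^2\tau^2)$ independently, with $\lambda_j\stackrel{iid}{\sim}C^+(0,1)$ and any independent prior on $\tau>0$. For arbitrary $\vartheta_0$ and $0<\delta<1$, put*
$$G=\Big\{\vartheta:\sum_{j:\vartheta_{0,j}\ne0}|\vartheta_j/\vartheta_{0,j}-1|\le\delta\Big\}.$$
*Then, for $\beta=1/N$ and every linear $T$,*
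$$P_0\{T_0\notin I_{\beta,\alpha}(T)\}\le2B_N\Big(\frac{\alpha}{2(1-\delta)^5}\Big)+P_0\{\Pi_\beta(G^c\mid y)>\delta\}.$$

Thus any $\ell_1$ contraction rate of smaller order than the smallest non-zero coefficient yields (3) asymptotically. No further condition on the design or the null coordinates is needed.

### 4.2 Coverage of Horseshoe fusion

We return to (1) and (2), with $\sigma_0,a_\sigma,b_\sigma$ fixed. Let $S=\{j:\eta_{0,j}\neq0\}$ and $s_0=\#S$. For $j\in S$, let $d_j$ be the length of the shorter of the two true blocks that meet at $j$.

**Assumption 5.** The number of jumps satisfies $s_0\le n^{o(1)}$.

**Assumption 6.** For some constant $\kappa\in(0,1/500]$, uniformly in $j\in S$,
$$n^{-o(1)}\le|\eta_{0,j}|/\sigma_0\le n^{O(1)},\qquad \max\{|\eta_{0,j}|/\sigma_0,\ d_j\}\ge n^\kappa.$$

**Assumption 7.** The prior on the first mean is vague: $n^\kappa\le\lambda_1\le n^{O(1)}$ and $|\theta_{0,1}|\le\lambda_1\sigma_0$.

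The constant $\kappa$ may be arbitrarily small. Assumption 6 allows jumps of fixed size between blocks of polynomial length, and very short blocks between large jumps. Jumps of fixed size cannot be located exactly, so the argument of Corollary 4 does not handle them. Some condition on signal strength is unavoidable, because confidence sets of adaptive size cannot cover every signal (Li, 1989).

Let $\mathcal I_n$ be the set of indices at distance more than $n^\kappa$ from every jump smaller than $n^\kappa\sigma_0$. It omits at most $n^{\kappa+o(1)}$ indices.

**Theorem 8.** *Consider model (1) with prior (2), under Assumptions 5–7, and fix $\alpha\in(0,1)$.*

*(i) For any linear functionals $T_n$ of $(\theta_i)_{i\in\mathcal I_n}$,*
$$\liminf_nP_0\{T_n(\theta_0)\in I_{1/2,\alpha}(T_n)\}\ge1-\alpha,$$
$$\liminf_nP_0\{T_n(\theta_0)\in I_{1,\alpha}(T_n)\}\ge1-\frac4\pi\arcsin\sqrt{\alpha/2}.$$

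*(ii) Let $\alpha<1/4$, and let $\|\cdot\|_{(n)}$ be any non-random seminorms in the coordinates $\mathcal I_n$. If $\Pi_{1/2}(\|\theta-\hat c\|_{(n)}\le\hat r\mid y)\ge1-\alpha$, then*
$$\liminf_nP_0\{\|\theta_0-\hat c\|_{(n)}\le2\hat r\}\ge1-2\alpha.$$

*(iii) For $\beta\in\{1/2,1\}$, with probability tending to one, the lengths of the pointwise intervals satisfy*
$$\frac1n\sum_{i=1}^n|I_{\beta,\alpha}(\theta_i)|^2\le\frac{C\sigma_0^2(s_0+1)^{3/2}(\log n)^{7/2}}{\alpha n}.$$

Part (i) includes individual means, local averages and contrasts between blocks. By (iii), the root mean square length of the pointwise intervals is at most $n^{-1/2+o(1)}$. The procedure uses no knowledge of $S$, $s_0$ or $\sigma_0$.

Theorem 8 cannot be obtained by comparison with an oracle who knows the blocks. Let $\mathcal R(\theta)$ be the Euclidean distance from $(\theta_i)_{i\in\mathcal I_n}$ to the vectors that are constant on each true block.

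**Proposition 9.** *Suppose in addition that $s_0$ is bounded. For $\beta\in\{1/2,1\}$ and every $z_n\to0$, we have $\Pi_\beta(\mathcal R(\theta)\le z_n\mid y)\to0$ in probability.*

The oracle posterior has $\mathcal R=0$ and Euclidean spread of order one. Horseshoe draws therefore fluctuate within blocks on at least the scale of the oracle's entire uncertainty.

## 5 Signal de-noising over arbitrary graphs

For a signal on a connected graph, depth-first search orders the vertices into a chain. The number of jumps along the chain is at most twice the number of graph edges across which the signal changes (Padilla et al., 2018, Lemma 1). Banerjee (2021) applies (2) along several such chains and pools the samples. Theorem 8 applies to each chain, and pooling costs at most a factor of two in the error probability.

**Corollary 10.** *Take a fixed number of chains, chosen independently of the data, each satisfying Assumptions 5–7. Let $T_n$ be linear in the coordinates that belong to $\mathcal I_n$ for every chain. Then the equal-tailed $1-\alpha$ interval of the average of their power-one-half posteriors has asymptotic coverage at least $1-2\alpha$.*

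For example, suppose the signal changes across $n^{o(1)}$ edges, and its distinct values differ by between $n^\kappa\sigma_0$ and $n^{O(1)}\sigma_0$. Then Assumptions 5 and 6 hold on every depth-first-search chain of every connected graph, and no vertex is excluded.

## 6 Discussion

Under Assumption 1, half of the likelihood is enough to pay for learning any number of hyperparameters. The mechanism in Theorem 3 resembles selective inference with a randomized response (Tian and Taylor, 2018). Here the posterior supplies the randomization, and no adjustment for selection has to be computed.

We conjecture that, for Gaussian mixtures, the arcsine bound in (3) can be replaced by $\alpha$. Our proof would then give nominal coverage for the ordinary Horseshoe fusion posterior. It also remains to treat indices adjacent to small jumps, and polynomially many jumps, as occur in images. The constants in Theorems 2 and 3 hold at every sample size, but we make no claim about how large $n$ must be in Theorem 8.

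## Appendix

### Additional lemmas and proofs of results

We use three published results.

- **Prékopa (1973).** Marginals of log-concave functions are log-concave.
- **Anderson (1955).** For a centered Gaussian vector $\xi$ and a symmetric convex set $K$, $P(\xi+b\in K)\le P(\xi\in K)$ for all $b$. Hence enlarging the covariance cannot increase $P(\xi\in K)$.
- **Royen (2014).** For such $\xi$ and symmetric convex $K,K'$, $P(\xi\in K\cap K')\ge P(\xi\in K)P(\xi\in K')$.

By rescaling, we take $\sigma_0=1$ throughout.

### A.1 Finite-sample results

Put $u=\vartheta-\vartheta_0$, write $\Pi$ for its prior, and define
$$\Lambda=\epsilon^TXu-\tfrac12\|Xu\|_2^2,\qquad m(\epsilon)=\int e^{\beta\Lambda}d\Pi,\qquad p_\omega(\epsilon)=\int e^{-\beta\|\epsilon-Xu\|_2^2/2}\,\Pi^\omega(du).$$
The function $m$ is even, and it is log-convex by Hölder's inequality. Each $p_\omega$ is even, and it is log-concave by Prékopa's theorem. They are related by
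$$e^{-\beta\|\epsilon\|_2^2/2}m(\epsilon)=\int p_\omega(\epsilon)\,\nu(d\omega). \tag{4}$$

**Lemma 11.** *Let $\beta=1/N$. Let $F(\epsilon,a)>0$ be jointly log-convex on $\mathbb R^n\times\mathbb R$, with $F(-\epsilon,-a)=F(\epsilon,a)$. If $\Gamma(a)=E_0[\{m(\epsilon)/F(\epsilon,a)\}^N]$ is finite for all $a$, then it is even and non-increasing on $[0,\infty)$.*

*Proof.* Raising (4) to the power $N$ gives
$$\Gamma(a)=(2\pi)^{-n/2}\int\Big[\int F(\epsilon,a)^{-N}\prod_{i=1}^Np_{\omega_i}(\epsilon)\,d\epsilon\Big]\nu(d\omega_1)\cdots\nu(d\omega_N).$$
The inner integrand is even and log-concave in $(\epsilon,a)$. By Prékopa's theorem the bracket is even and log-concave in $a$, hence non-increasing on $[0,\infty)$. Evenness and monotonicity are preserved by mixing. ∎

**Proof of Theorem 2.** (i) Define $m_\pm$ as $m$, with the extra factor $\mathbf 1\{\pm T(u)>0\}+\frac12\mathbf 1\{T(u)=0\}$ in the integral. These functions are positive and log-convex, with $m_-(\epsilon)=m_+(-\epsilon)$ and $q=m_+/m$.

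Apply Lemma 11 to $F=\max(e^{-a}m_+,e^am_-)$. With $x=\frac12\log\{q/(1-q)\}$ and $k(x)=\cosh^{-N}x$, we have $F/m=e^{|x-a|}/(2\cosh x)$. Thus
$$\Gamma(a)=2^NE_0\big[e^{-N|x-a|}/k(x)\big]$$
is even, bounded, and non-increasing on $[0,\infty)$.

Let $\chi$ be smooth, even, non-decreasing on $[0,\infty)$, and constant outside a compact set. Put $\bar\chi=\int\chi k/\int k$ and $\varphi=(\chi-\bar\chi)k$, so that $\int_0^\infty\varphi=0$. Define
$$R(a)=N^2\int_0^a\varphi-\varphi'(a)=N^2\int_0^a\varphi-\chi'(a)k(a)+N\{\chi(a)-\bar\chi\}k(a)\tanh a.$$
Then $R(0)=R(\infty)=0$. We claim that $R\le0$ on $[0,\infty)$. If $\chi(a)\le\bar\chi$, all three terms are non-positive. Otherwise, the bound $k(t)\ge k(a)e^{-N(t-a)}$ for $t\ge a$ gives
$$N^2\int_0^a\varphi=-N^2\int_a^\infty\varphi\le-N\{\chi(a)-\bar\chi\}k(a),$$
and the claim follows from $\tanh a\le1$.

Two integrations by parts give $\varphi(x)=(2N)^{-1}\int e^{-N|x-a|}(N^2\varphi-\varphi'')(a)\,da$. By Fubini's theorem,
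$$E_0\chi(x)-\bar\chi=E_0\frac{\varphi(x)}{k(x)}=\frac1{2^NN}\int_0^\infty\Gamma R'\,da=\frac1{2^NN}\int_0^\infty R\,d(-\Gamma)\le0.$$
Letting $\chi$ decrease to $\mathbf 1\{|x|\ge t\}$ yields $P_0(|x|\ge t)\le\int_{|z|\ge t}k/\int k$. When $x$ has density proportional to $k$, the corresponding $q$ is $\mathrm{Beta}(N/2,N/2)$. This proves the first assertion. Finally, $T_0\notin I_{\beta,\alpha}(T)$ implies $\min(q,1-q)<\alpha/2$, which gives (3).

(ii) For a bounded odd function $f(u)$, apply Lemma 11 to $F=\int e^{af+\beta\Lambda}d\Pi$. With a bar denoting posterior expectation,
$$E_0\big[(\overline{e^{af}})^{-N}\big]\le1\quad\text{for all }a. \tag{5}$$
The second derivative at $a=0$ is therefore non-positive. This reads $(N+1)E_0\bar f^{\,2}\le E_0\overline{f^2}$, or $NE_0\bar f^{\,2}\le E_0\mathrm{Var}_\beta(f\mid y)$. Take $f$ to be $T(u)$ clipped to $[-t,t]$. Clipping does not increase variance, so Fatou's lemma as $t\to\infty$ completes the proof. ∎

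A Dirichlet process with symmetric base measure of mass $N$ satisfies (5) with equality (Cifarelli and Regazzini, 1990). This explains the appearance of the Beta law.

**Proof of Theorem 3.** (i) Given the drawn $\omega$, the density of $\epsilon$ is proportional to
$$e^{-\|\epsilon\|_2^2/4}\,p_\omega(\epsilon)/m(\epsilon).$$
The factor $p_\omega/m$ is even and log-concave. Applying Royen's inequality to its level sets gives $P(\epsilon\in K'\mid\omega)\ge N(0,2I)(K')$ for every symmetric convex $K'$.

Write $\Pi^\omega=N(0,\Sigma)$ and $A=\frac12\Sigma^{1/2}X^TX\Sigma^{1/2}$. Then
$$C_\omega=\Sigma^{1/2}(I+A)^{-1}\Sigma^{1/2},\qquad\hat\vartheta_\omega-\vartheta_0=\tfrac12C_\omega X^T\epsilon.$$
Under $\epsilon\sim N(0,2I)$, the last vector has covariance $\Sigma^{1/2}A(I+A)^{-2}\Sigma^{1/2}\preceq C_\omega$. Anderson's inequality proves (i).

(ii) Let $\xi\sim N(0,C_\omega)$ and $H_\omega(t)=P(\|\xi\|\ge t)$, and put $U=H_\omega(\|\hat\vartheta_\omega-\vartheta_0\|)$. By (i), $P(U\le t)\le t$. Hence $E(2\alpha-U)_+\le2\alpha^2$.

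Fix $y$ in the event of the statement, and let $a_\omega$ be the posterior mass outside the ball given $\omega$. If $a_\omega<1/2$, the ball contains $\hat\vartheta_\omega$, since otherwise a hyperplane would separate them. Then $\|\hat\vartheta_\omega-\vartheta_0\|>\hat r$, and Anderson's inequality gives
$$U\le P(\|\xi\|>\hat r)\le a_\omega.$$
In all cases, therefore, $\min(U,1/2)\le a_\omega$. As $2\alpha\le1/2$, we obtain $E[(2\alpha-U)_+\mid y]\ge2\alpha-E[a_\omega\mid y]\ge\alpha$. Markov's inequality bounds the probability of the event by $2\alpha$. This last step is the argument for averaged $p$-values of Rüschendorf (1982) and Meng (1994). ∎

The Horseshoe density with scale $\rho$ can be written, by a change of the mixing variable, as
$$g_\rho(x)=\frac{2\rho}\pi\int_0^\infty\frac{z\phi(z)}{\rho^2z^2+x^2}\,dz.$$
Thus $g_\rho(x)$ decreases and $x^2g_\rho(x)$ increases in $|x|$. With $c_0=2\phi(0)/\pi$,
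$$\frac{c_0\rho}{x^2}\Big(1-\frac{2\rho^2}{x^2}\Big)\le g_\rho(x)\le\frac{c_0\rho}{x^2},\qquad\int_{|x|>t}g_\rho\le\frac\rho t. \tag{6}$$

**Proof of Corollary 4.** Restrict the prior to $G$, replace $g_\tau(\vartheta_j)$ by $g_\tau(\vartheta_{0,j})$ whenever $\vartheta_{0,j}\ne0$, and normalize. This is possible because $g_\tau(x)\le1/(2|x|)$. The resulting prior $\tilde\Pi$ satisfies Assumption 1.

By the two monotonicity properties of $g_\tau$, the replacement changes the density on $G$ by a factor between $(1-\delta)^2$ and $(1-\delta)^{-2}$. Hence, for every event $A$,
$$\Pi_\beta(A\mid y)\ge(1-\delta)^4\,\Pi_\beta(G\mid y)\,\tilde\Pi_\beta(A\mid y).$$
Apply this to $\{T\le T_0\}$ and $\{T\ge T_0\}$, and use Theorem 2. ∎

### A.2 Localization of the fusion posterior

From now on Assumptions 5–7 hold and $\beta\in\{1/2,1\}$. Limits of random quantities are in $P_0$-probability. Put
$$u=\theta-\theta_0,\qquad\rho=\tau\sigma,\qquad r_n=(s_0+1)\log n.$$
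Given $(\rho,\sigma)$, the differences $\eta_j$ are independent with density $g_\rho$. For an interval $W$, define
$$\Lambda_W(u)=\sum_{i\in W}(\epsilon_iu_i-u_i^2/2),\qquad M_W=\max_{I}(\#I)^{-1/2}\Big|\sum_{i\in I}\epsilon_i\Big|,$$
where $I$ ranges over subintervals of $W$. We omit the subscript when $W=\{1,\dots,n\}$.

**Lemma 12.** *If $W$ is split into $K$ intervals, on each of which $u$ has total variation at most $v$, then*
$$\Lambda_W(u)\le-\tfrac14\|u_W\|_2^2+2KM_W^2+\tfrac14v^2\,\#W.$$

*Proof.* On a piece $I$, the mean $\bar u$ of $u$ contributes at most $M_W\|u_I\|_2$ to $\sum_I\epsilon_iu_i$. Summation by parts writes $\sum_I\epsilon_i(u_i-\bar u)$ as a combination of the differences $u_j-u_{j-1}$. The coefficients are $(1-t_j)\sum_{i\ge j}\epsilon_i-t_j\sum_{i<j}\epsilon_i$, with $t_j\in[0,1]$ and sums within $I$. This part is therefore at most $vM_W\sqrt{\#I}$. By the Cauchy–Schwarz inequality,
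$$\sum_W\epsilon_iu_i\le M_W\sqrt K\,\big(\|u_W\|_2+v\sqrt{\#W}\big).$$
Now use $ab\le a^2+b^2/4$ twice. ∎

Let $\Pi^*$ be the power-$\beta$ posterior of $(u,\rho)$ when $\sigma$ is fixed at $1$.

**Lemma 13.** *There are $\bar\rho\in[n^{-3/2},C(r_n/n)^{3/2}]$ and $D_n=Cr_n^{3/2}\log^2n$ such that*
$$\Pi^*\big(e^{-Cr_n}\le\rho\le\bar\rho,\ \|u\|_2^2\le D_n\big)\to1.$$
*The total variation distance between $\Pi^*$ and the law of $(u,\rho)$ under $\Pi_\beta(\cdot\mid y)$ tends to zero.*

*Proof.* We use the prior-mass and testing method of Ghosal, Ghosh and van der Vaart (2000). Steps 1–4 apply to both priors for $\sigma$. Let $\mathcal L$ be the likelihood ratio to the truth. We may assume $|\|\epsilon\|_2^2/n-1|\le\sqrt{\log n/n}$ and $M^2\le5\log n$.

*Step 1: the normalizing constant.* Consider the set where $|\sigma-1|\le1/n$, $n^{-4}\le\rho\le2n^{-4}$, $|u_1|\le n^{-2}$ and $\max_j|\eta_j-\eta_{0,j}|\le n^{-2}$. On it $\mathcal L\ge c$, and by (6) its prior mass is at least $e^{-Cr_n}$. Hence $\int\mathcal L^\beta d\Pi\ge e^{-C_1r_n}$.

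Call a parameter set negligible if its posterior mass tends to zero. The set $\{\mathcal L<e^{-3C_1r_n}\}$ is negligible. So is any set $E$ for which there is a data event $A$ with $P_0(A)\to1$ and
$$\int_EP_{\theta,\sigma}(A)\,d\Pi\le e^{-3C_1r_n}. \tag{7}$$
Indeed, the left side equals $E_0[\mathbf 1_A\int_E\mathcal L\,d\Pi]$, and $\int_E\mathcal L^\beta d\Pi\le(\int_E\mathcal L\,d\Pi)^\beta$. In particular, since $\Pi(\rho<t)\le Ct$, the set $\{\rho<e^{-Cr_n}\}$ is negligible for large $C$.

*Step 2: large $\rho$.* Let $J=\lceil120C_1r_n\rceil$ and $L=\lfloor n/\{3(J+s_0)\}\rfloor$. There are $J$ disjoint intervals of length $3L$ on which $\theta_0$ is constant. On each, define
$$Z(y)=L^{-1/2}\Big(\sum_{\text{last third}}y_i-\sum_{\text{first third}}y_i\Big). \tag{8}$$
Under $P_0$ these are independent $N(0,2)$ variables, so $P_0(|Z|>3)<0.04$.

Under the Bayesian model they are independent given $(\rho,\sigma)$. Given also the local scales, each is centered normal with variance at least $L\rho^2\max\lambda_j^2$, the maximum being over the middle third. We have $\max\lambda_j\ge L$ with probability at least $1-e^{-1/2}$. Thus $|Z|>3$ has probability at least $0.29$ whenever $\rho>\bar\rho:=10L^{-3/2}$.

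Let $A$ be the event that at most $J/6$ of the $|Z|$ exceed $3$. By Hoeffding's inequality, $P_0(A)\to1$, and the left side of (7) for $E=\{\rho>\bar\rho\}$ is at most $e^{-J/40}$. So this set is negligible.

*Step 3: few pieces.* Let $V=\sum_j\min(\sqrt n|\eta_j|,1)$. Given $\rho\le\bar\rho$, (6) yields $EV\le Cr_n^{3/2}\log n$, and independence yields $Ee^V\le e^{2EV}$. By (7), we may assume $V\le Cr_n^{3/2}\log n$.

Cut the chain at each $j\in S$, and whenever the terms of $V$ accumulated since the last cut reach $1$. This produces at most $V+s_0+1$ intervals, on each of which $u$ has variation at most $n^{-1/2}$. Lemma 12 gives
$$\Lambda(u)\le-\tfrac14\|u\|_2^2+Cr_n^{3/2}\log^2n. \tag{9}$$

*Step 4: the variance.* With $\psi(t)=t-1-\log t\ge0$,
$$\log\mathcal L=-\frac n2\log\Big(1-\frac{2\Lambda(u)}{\|\epsilon\|_2^2}\Big)-\frac n2\psi\Big(\frac{\|y-\theta\|_2^2}{n\sigma^2}\Big)+\frac n2\psi\Big(\frac{\|\epsilon\|_2^2}n\Big).$$
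The last term is $O(\log n)$. Hence $\log\mathcal L\ge-3C_1r_n$ implies $\Lambda(u)\ge-Cr_n$. Together with (9), it also bounds the middle term by $Cr_n^{3/2}\log^2n$. For a suitable constant in $D_n$, both posteriors therefore concentrate on the product set
$$\{e^{-Cr_n}\le\rho\le\bar\rho,\ \|u\|_2^2\le D_n,\ |\Lambda(u)|\le D_n\}\times\{|\sigma-1|\le\sqrt{D_n/n}\}.$$

On this set $(\sigma^{-2}-1)\Lambda(u)=o(1)$, because $D_n=n^{o(1)}$. The prior densities of $\rho$ and $\theta_1$ given $\sigma$ are $1+o(1)$ times their values at $\sigma=1$. So the joint posterior density is, uniformly, $1+o(1)$ times the product of a function of $\sigma$ and the density of $\Pi^*$. This proves the total variation statement. ∎

Call $j\in S$ *moderate* if $|\eta_{0,j}|<n^{\kappa/40}$, and *large* otherwise. A moderate jump has $d_j\ge n^\kappa$. For such $j$ and $1\le H\le H_*:=\lfloor n^\kappa\rfloor-1$, write
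$$\Delta=\eta_{0,j},\qquad W_H=\{j-H,\dots,j+H-1\},\qquad a_H=u_{j-H-1},\qquad b_H=u_{j+H}.$$
Fix $\rho$ and the coordinates outside $W_H$, with $(a_H,b_H)=(a,b)$. The conditional $\Pi^*$-probability of an event $E$ is $K_H(a,b;E)/K_H(a,b)$, where
$$K_H(a,b;E)=\int_Ee^{\beta\Lambda_{W_H}(u)}\prod_{i=j-H}^{j+H}g_\rho(\eta_i)\,du_{W_H}$$
and $K_H(a,b)$ is the unrestricted integral. Put $h=\lfloor n^{\kappa/20}\rfloor$.

**Lemma 14.** *(i) With $\Pi^*$-probability tending to one, $|a_h|,|b_h|\le n^{-\kappa/5}$ at every moderate jump.*

*(ii) With $P_0$-probability tending to one, uniformly over moderate $j$, $\rho\le\bar\rho$ and $|a|,|b|\le n^{-\kappa/10}$,*
$$K_h(a,b)=\rho\,Q_j\{1+O(n^{-c})\},$$
*where $Q_j>0$ does not depend on $(a,b,\rho)$.*

*Proof.* By a union bound, we may assume $M_{W_{H_*}}^2\le5\kappa\log n$ at every moderate jump. We take $\rho\le\bar\rho\le n^{-5/4}$ and write $W=W_H$. Call a difference *active* if $|\eta_i|>t:=n^{-1/2}$, and let $J$ be the number of active differences among the $2H+1$ in $K_H$. We first bound $K_H$ under the condition
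$$|a|+|b|\le|\Delta|/2. \tag{10}$$

*Upper bounds.* Cut $W$ at $j$ and at the active differences. Lemma 12, with $v=2Ht$ and $w=n^{10\kappa}$, gives
$$e^{\beta\Lambda_W}\le Cw^{J+2}e^{-\|u_W\|_2^2/8}.$$
The differences sum to $\Delta+b-a$, so the largest has size at least $|\Delta|/(6H)$. It is active, and its density is at most $C\rho H^2/\Delta^2$.

Sum over its position and use the other $2H$ differences as integration variables. By (6), the integral of $w^{J-1}$ against their densities is at most $(1+w\rho/t)^{2H}\le2$. Its part over $\{J\ge2\}$ is at most $(1+w\rho/t)^{2H}-1\le CHw\rho/t$. Since $\kappa\le1/500$, for large $n$,
$$K_H(a,b;\|u_W\|_2^2>z)\le C\rho n^{33\kappa}\Delta^{-2}e^{-z/8}\le\Delta^{-2}e^{-z/8}, \tag{11}$$
$$K_H(a,b;J\ge2)\le C\rho^2n^{1/2+44\kappa}\Delta^{-2}\le\rho^{3/2}\Delta^{-2}. \tag{12}$$

*Lower bounds.* First restrict the two end values of $u_W$, and the $2H-2$ interior differences other than $\eta_j$, to $[-t,t]$. Then $\Lambda_W\ge-1$, and the remaining three differences have size at most $2|\Delta|$. Hence
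$$K_H(a,b)\ge ct^2(\rho/\Delta^2)^3\ge\rho^4\Delta^{-2}. \tag{13}$$
Alternatively, restrict all differences except $\eta_j$ to $[-t,t]$. Then $u$ is within $2Ht$ of $a$ on the left half of $W$, and of $b$ on the right half. So $\Lambda_W\ge-M_W^2-H(a^2+b^2)-1$, and
$$K_H(a,b)\ge c\rho\Delta^{-2}n^{-5\kappa}e^{-H(a^2+b^2)}. \tag{14}$$

*Proof of (i).* Put $\ell=\log(1/\rho)$, and consider two implications for $(a,b)=(a_H,b_H)$:

- (A) If (10) holds, then $\|u_{W_H}\|_2^2\le40\ell$.
- (B) If (10) holds and $H(a_H^2+b_H^2)\le\ell/10$, then $J=1$.

By (11) and (13), (A) fails with conditional probability at most $\rho$. By (12) and (14), (B) fails with conditional probability at most $\rho^{1/3}$. There are at most $n^{\kappa+o(1)}$ pairs $(j,H)$, so both hold for all pairs with $\Pi^*$-probability tending to one. By Lemma 13 we may also assume that $\ell$ and $\|u\|_2^2$ are at most $n^{o(1)}$.

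Some $H_1\in[H_*/2,H_*]$ then has $a_{H_1}^2+b_{H_1}^2\le n^{-\kappa+o(1)}$, which implies (10). By (A),
$$\sum_{H<H_1}(a_H^2+b_H^2)\le40\ell.$$
Since $\sum_{n^{\kappa/2}\le H<H_1}1/H\to\infty$, some $H_2\in[n^{\kappa/2},H_1)$ has $H_2(a_{H_2}^2+b_{H_2}^2)\le\ell/10$. In particular $|a_{H_2}|,|b_{H_2}|\le n^{-\kappa/4+o(1)}$, so (10) holds again.

By (B), the window $W_{H_2}$ has exactly one active difference, say at $i$. On the $|i-j|$ coordinates between $i$ and $j$ we have $|u|\ge|\Delta|/2$. Thus $|i-j|\le4\|u\|_2^2/\Delta^2<h$. It follows that $a_h$ and $b_h$ are within $H_2t$ of $a_{H_2}$ and $b_{H_2}$, which proves (i).

*Proof of (ii).* Define $u^{(i)}_l=\Delta(\mathbf 1\{l\ge i\}-\mathbf 1\{l\ge j\})$. Suppose all differences in $K_h$ other than $\eta_i$ are inactive. Then $\eta_i=\Delta+O(n^{-\kappa/10})$, and $|u-u^{(i)}|\le2n^{-\kappa/10}$ on $W_h$. Consequently
$$|\Lambda_{W_h}(u)-\Lambda_{W_h}(u^{(i)})|\le Chn^{-\kappa/10}(M_{W_h}+|\Delta|+1)=O(n^{-\kappa/40}).$$
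Integrating the inactive differences and using (6), we get $K_h(a,b;J=1)=\rho Q_j\{1+O(n^{-c})\}$, where
$$Q_j=c_0\Delta^{-2}\sum_{i=j-h}^{j+h}e^{\beta\Lambda_{W_h}(u^{(i)})}.$$
The term $i=j$ shows that $Q_j\ge c_0\Delta^{-2}$. By (12), the part with $J\ge2$ has relative size $O(\rho^{1/2})$. ∎

### A.3 Proofs of the fusion results

Remove the windows $W_h$ of all moderate jumps. The remaining set $B$ contains $\mathcal I_n$ and consists of $s_0+1$ intervals $B_l$, one in each true block.

**Lemma 15.** *The law of $u_B$ under $\Pi_\beta(\cdot\mid y)$ is within $o_P(1)$ in total variation of a power-$\beta$ posterior with data $\epsilon_B$, identity design and unit variance. The prior for this posterior is non-random and satisfies Assumption 1 with truth zero. For $\beta=1/2$, it can be taken to be a mixture of centered Gaussians.*

*Proof.* Define a prior $\tilde\Pi$ as follows.

- The density of $\rho$ is proportional to $\rho^{s_0}$ on $(0,\bar\rho]$.
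- The first coordinates of the intervals $B_l$ are independent $N(0,n)$.
- Given $\rho$, the differences within these intervals are independent with density $g_\rho$.

This is a mixture of centered Gaussians, indexed by the scales $\omega$.

For each endpoint $e$ of an interval $B_l$, put $t_e=n^{-\kappa/10}$ if $e$ adjoins a removed window, and $t_e=n^{\kappa/80}$ otherwise. Let $G(z)=\{\max_e|u_e|/t_e\le z\}$ and $\gamma_n=n^{-\kappa/100}$. By Lemmas 13 and 14(i),
$$\Pi^*(G(\gamma_n),\ \rho\le\bar\rho)\to1. \tag{15}$$

Consider the marginal density of $(u_B,\rho)$ under $\Pi^*$ on $G(1)\cap\{\rho\le\bar\rho\}$. By Lemma 14(ii), each moderate jump contributes a factor $\rho Q_j\{1+O(n^{-c})\}$. By (6), each large jump contributes $c_0\rho\,\eta_{0,j}^{-2}\{1+O(n^{-\kappa/80})\}$. The prior density of $\theta_1$, the half-Cauchy density of $\rho$ and the $N(0,n)$ densities are each constant up to a factor $1+O(n^{-c})$.

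There are only $n^{o(1)}$ such factors. On this set, the density is therefore proportional to that of $\tilde\Pi_\beta(\cdot\mid\epsilon_B)$, uniformly up to $1+o(1)$. By (15) and Lemma 13, the first claim holds with the prior $\tilde\Pi(\cdot\mid G(1))$. This prior satisfies Assumption 1 because $G(1)$ is symmetric and convex.

Now let $\beta=1/2$. Under $\tilde\Pi$, the posterior given $\omega$ is a Gaussian law $P_\omega$ whose covariance does not depend on the data. Let $v(\omega)$ be the largest $P_\omega$-standard deviation of the variables $u_e/t_e$.

Suppose $v>\sqrt{\gamma_n}$, with the maximum attained at $e$, and put $d=\mathrm{Cov}_\omega(u_B,u_e/t_e)/v^2$. Then $d_e=t_e$ and $d\in G(1)$. The sets $G(\gamma_n)+3i\gamma_nd$, for integers $|i|\le\gamma_n^{-1/2}$, are disjoint subsets of $G(1)$. The formula for a shifted Gaussian density gives
$$P_\omega(A+sd)+P_\omega(A-sd)\ge2e^{-s^2/(2v^2)}P_\omega(A).$$
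Hence $P_\omega(G(\gamma_n))\le C\sqrt{\gamma_n}\,P_\omega(G(1))$. The posterior for $\tilde\Pi(\cdot\mid G(1))$ concentrates on $G(\gamma_n)$, so it also concentrates on $\{v\le\sqrt{\gamma_n}\}$.

Conversely, take the Gaussian mixture prior $\tilde\Pi(\cdot\mid v\le\sqrt{\gamma_n})$. Split $u_e/t_e$ into its conditional posterior mean and its fluctuation. By Theorem 3(i) and Chebyshev's inequality, each exceeds $1/2$ in size with probability at most $4\gamma_n$. The expected posterior mass outside $G(1)$ is thus at most $16(s_0+1)\gamma_n\to0$.

Both posteriors are therefore within $o_P(1)$ of the posterior conditioned on $G(1)\cap\{v\le\sqrt{\gamma_n}\}$, and hence of each other. ∎

**Proof of Theorem 8.** By Lemma 15, the posterior sign probability of $T_n(u)$ differs by $o_P(1)$ from one to which Theorem 2(i) applies. Continuity of $B_N$ gives (i).

For (ii), fix $\alpha'\in(\alpha,1/4)$. With probability tending to one, the ball has mass at least $1-\alpha'$ under the Gaussian mixture posterior of Lemma 15. Apply Theorem 3(ii) conditionally on the noise outside $B$, and let $\alpha'\downarrow\alpha$.

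For (iii), let $E=\{\|u\|_2^2\le D_n\}$. By Lemma 13, $\Pi_\beta(E^c\mid y)\le\alpha/4$ with probability tending to one. If $\theta_{0,i}+z_i$ is an endpoint of $I_{\beta,\alpha}(\theta_i)$, then $\Pi_\beta(|u_i|\ge|z_i|\mid y)\ge\alpha/2$. Hence $\alpha z_i^2/4\le\int_Eu_i^2\,d\Pi_\beta$. Summing over $i$ and the two endpoints bounds the sum of squared lengths by $16D_n/\alpha$. ∎

**Proof of Proposition 9.** We use the prior $\tilde\Pi(\cdot\mid G(1))$ of Lemma 15. Replacing its $N(0,n)$ factors by constants changes the posterior by $o(1)$. Write $u_B=\bar u+\zeta$, where $\bar u$ is constant and $\zeta$ has mean zero on each $B_l$. Then $\Lambda_B(u)=\Lambda_B(\bar u)+\Lambda_B(\zeta)$, with $\Lambda_B$ summed over $B$. Put $\rho=xn^{-3/2}$ and $Z_0=\int e^{\beta\Lambda_B(\bar u)}d\bar u$, and use the measure $x^{s_0}dx$ for $x$.

For $x\le1$, truncation of the differences at $4n\rho$, (6) and Kolmogorov's maximal inequality give $\max_i|\zeta_i|\le Cn^{-1/2}$ with prior probability at least $1/2$. This event is symmetric in $\zeta$, so the integral of $e^{\beta\Lambda_B(\zeta)}$ over it is at least $c$. The set $\{\bar u\in G(1/2)\}$ carries a fraction $1-o_P(1)$ of $Z_0$, because intervals adjoining a window have length at least $n^\kappa/2$. The normalizing constant is therefore at least $cZ_0$ with probability tending to one.

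Inside the intersection of $\mathcal I_n$ with the longest block, take $s_0+2$ disjoint contrasts of the form (8) with $L\asymp n$. Each satisfies $|Z(u)|\le\sqrt2\,\mathcal R(\theta)$. They are independent given $\rho$, and $E(1/\max_{j\le L}\lambda_j)\le C/L$ for half-Cauchy variables. So the prior probability of $\mathcal R\le z_n$ given $\rho$ is at most $(Cz_n/x)^{s_0+2}$.

Since $E_0e^{\beta\Lambda_B(\zeta)}\le1$, the unnormalized posterior mass of $\{\mathcal R\le z_n\}$, divided by $Z_0$, has expectation at most
$$\int_0^\infty x^{s_0}\min\{1,(Cz_n/x)^{s_0+2}\}\,dx\le Cz_n^{s_0+1}\to0.\qquad∎$$

**Proof of Corollary 10.** Let $q_r$ be the posterior sign probability on chain $r$. Let $\bar U$ be the average of the variables $U_r=2\min(q_r,1-q_r)$. By concavity, the pooled interval can miss only if $\bar U<\alpha$. Theorem 2 and Lemma 15 give $\limsup_nE_0(2\alpha-U_r)_+\le2\alpha^2$. By convexity the same bound holds for $\bar U$, and Markov's inequality gives $\limsup_nP_0(\bar U<\alpha)\le2\alpha$. ∎

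## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6.

Banerjee, S. (2021). Horseshoe shrinkage methods for Bayesian fusion estimation. arXiv:2102.07378.

Banerjee, S., Castillo, I. and Villers, F. (2026). Multiple testing with the horseshoe. arXiv:2606.30375.

Bhattacharya, A., Pati, D. and Yang, Y. (2019). Bayesian fractional posteriors. *Ann. Statist.* 47.

Carvalho, C. M., Polson, N. G. and Scott, J. G. (2010). The horseshoe estimator for sparse signals. *Biometrika* 97.

Casella, G. and Berger, R. L. (1987). Reconciling Bayesian and frequentist evidence in the one-sided testing problem. *J. Amer. Statist. Assoc.* 82.

Castillo, I., Schmidt-Hieber, J. and van der Vaart, A. (2015). Bayesian linear regression with sparse priors. *Ann. Statist.* 43.

Cifarelli, D. M. and Regazzini, E. (1990). Distribution functions of means of a Dirichlet process. *Ann. Statist.* 18.

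Faulkner, J. R. and Minin, V. N. (2018). Locally adaptive smoothing with Markov random fields and shrinkage priors. *Bayesian Anal.* 13.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. (2000). Convergence rates of posterior distributions. *Ann. Statist.* 28.

Knapik, B., van der Vaart, A. and van Zanten, H. (2011). Bayesian inverse problems with Gaussian priors. *Ann. Statist.* 39.

Kowal, D. R., Matteson, D. S. and Ruppert, D. (2019). Dynamic shrinkage processes. *J. R. Stat. Soc. B* 81.

Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Ann. Statist.* 17.

Martin, R. and Ning, B. (2020). Empirical priors and coverage of posterior credible sets in a sparse normal mean model. *Sankhyā A* 82.

Meng, X.-L. (1994). Posterior predictive p-values. *Ann. Statist.* 22.

Padilla, O. H. M., Sharpnack, J., Scott, J. G. and Tibshirani, R. J. (2018). The DFS fused lasso: linear-time denoising over general graphs. *J. Mach. Learn. Res.* 18.

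Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.

Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.* 48.

Rüschendorf, L. (1982). Random variables with maximum sums. *Adv. Appl. Probab.* 14.

Song, Q. and Cheng, G. (2020). Bayesian fusion estimation via t shrinkage. *Sankhyā A* 82.

Song, Q. and Liang, F. (2023). Nearly optimal Bayesian shrinkage for high-dimensional regression. *Sci. China Math.* 66.

Tian, X. and Taylor, J. (2018). Selective inference with a randomized response. *Ann. Statist.* 46.

van der Pas, S., Szabó, B. and van der Vaart, A. (2017). Uncertainty quantification for the horseshoe. *Bayesian Anal.* 12.

Walker, S. and Hjort, N. L. (2001). On Bayesian consistency. *J. R. Stat. Soc. B* 63.
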